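\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, booktabs, enumitem}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\emix}{\eta_{\mathrm{mix}}}
\newcommand{\ecal}{\eta_{\mathrm{cal}}}
\newcommand{\eent}{\eta_{\mathrm{ent}}}
\newcommand{\Rb}{R^{\mathrm{blind}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Constant Regret Beyond Mixability:\\ The Case of Calibrated Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
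\maketitle

\begin{abstract}
A learner combines the forecasts of $m$ experts over $T$ time steps and is scored by a proper loss. Against an unrestricted adversary, Vovk's theorem identifies the optimal regret as $(\ln m)/\emix$, where $\emix$ is the mixability constant of the loss. Neyman and Roughgarden introduced an adversary who must keep every expert calibrated, and suggested that this constraint might help even where no-regret learning is already possible. We determine how much it helps, for every continuous proper loss, with regret measured against the expert of least expected loss. We define \emph{calibrated mixability} and prove that its constant $\ecal$ gives the minimax regret, $(1 + o(1))(\ln m)/\ecal$. We also solve the game in which the learner never sees an outcome. Its value is exactly $(\ln m)/\eent$ for every $m$, where $\eent$ measures the exponential concavity of the entropy of the loss. The two sources of information add: $\ecal \ge \emix + \eent$. For log loss on two outcomes, where the classical optimum is $\ln m$, a logarithmic pool attains regret $(0.439\ldots) \ln m$ with no outcomes, and no algorithm without outcomes does better. With outcomes, the regret falls below $0.31 \ln m$.
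\end{abstract}

\section{Introduction}
\subsection{Prediction with expert advice}
A learner must forecast which of $n$ outcomes will occur, $T$ times in a row. Before each forecast it hears from $m$ experts, and all forecasts are scored by a proper loss. The learner would like to do nearly as well as the best expert.

When an adversary controls the reports and the outcomes, this problem has a complete solution \citep{vovk98, hkw98}. Every loss has a \emph{mixability constant} $\emix \ge 0$. The aggregating algorithm has regret at most $(\ln m)/\emix$ for all $T$, and the coefficient of $\ln m$ cannot be improved. For log loss, $\emix = 1$ and the algorithm is the Bayes mixture.

\subsection{Calibrated experts}
\citet{nr22} proposed a weaker adversary. At each step it chooses a joint distribution of the reports and the outcome under which every expert is calibrated. The correlations between experts remain arbitrary. They used this model to obtain $O(\sqrt{T} \log T)$ regret for learning the weights of a logarithmic pool, a task that is impossible against an unrestricted adversary. They also suggested that calibration might strengthen the guarantees for tasks that are already possible. We take up this suggestion for the most basic such task, competing with the best expert.

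A calibrated report carries information about its own quality, since its expected loss is its entropy. The learner cannot simply follow the most confident report, because an expert who is calibrated alone need not be calibrated given what the others say. Still, the information can be used.

\begin{example} \label{ex:intro}
Take log loss and two outcomes. Give expert $i$ weight proportional to $e^{-2.27 h_i}$, where $h_i$ is the total Shannon entropy of that expert's past reports. Output the logarithmic pool, i.e.\ the weighted average of the experts' log odds. This algorithm never looks at an outcome. We will see that its regret against calibrated experts is at most $0.45 \ln m$ for all $T$, less than half of the classical guarantee for the Bayes mixture.
\end{example}

The reason is that the weights move only when the experts' entropies differ. In that case the experts disagree, and the logarithmic pool of disagreeing experts beats their average loss whatever the outcome. This gain pays for the movement of the weights.

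\subsection{Choosing the benchmark}
In a random environment, the ``best expert'' may be the one with the least expected loss or the one with the least realized loss. Against an unrestricted adversary the two choices have the same minimax regret, since the adversary can play a worst-case sequence deterministically. Under calibration they come apart.

\citet{nr22} use realized loss. We show that with this choice calibration is worth nothing for our task under log loss: the minimax regret remains exactly $\ln m$ (Proposition~\ref{prop:hindsight}). The adversary can let chance select the winning expert. We therefore compare the learner with the expert of least expected loss. This notion is often called pseudo-regret.

We allow the learner to output any forecast, as in Vovk's game, so our lower bounds apply to every method of aggregation. For log loss without outcomes, an optimal algorithm nevertheless has the restricted form that Neyman and Roughgarden require. It is a logarithmic pool whose weights are fixed before the reports arrive.

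\subsection{Our main results}
Our main result (Theorem~\ref{thm:main}) is the counterpart of Vovk's theorem for calibrated experts. A calibrated expert may be charged any \emph{surrogate} loss that has the right expectation under its own report, even an improper one. We call a loss \emph{$\eta$-mixable under calibration} if some surrogate satisfies a certain inequality between pairs of forecasts. The supremum $\ecal$ of such $\eta$ determines the minimax regret, which is at most $(\ln m)/\ecal$ for all $m$ and asymptotic to this quantity as $m \to \infty$.

Our second result (Theorem~\ref{thm:blind}) solves the game without outcomes exactly, for every $m$. Let $H$ be the entropy of the loss. The value of the game is $(\ln m)/\eent$, where $\eent$ is the largest $\eta$ such that $e^{\eta H}$ is concave, after a linear function is subtracted from $H$. For log loss, $1/\eent$ is the maximum \emph{varentropy}
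\[V_n := \sup_{p} \mathrm{Var}_{J \sim p}(\ln p_J).\]

Finally, $\ecal \ge \emix + \eent$ (Theorem~\ref{thm:add}). Calibration thus improves on Vovk's bound for log loss and Brier loss, with any number of outcomes. For the exponential loss used in boosting, it reduces the regret from $\Omega(\sqrt{T})$ to a constant. Table~\ref{tab:constants} collects these consequences.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
 & Unrestricted, & Calibrated, & Calibrated, \\
Loss & with outcomes & without outcomes & with outcomes \\
\midrule
Log, $n = 2$ & $1$ & $0.439\ldots$ & $\le 0.306$ \\
Log, $n = 3$ & $1$ & $0.761\ldots$ & $\le 0.433$ \\
Log, any $n$ & $1$ & $V_n$ & $\le V_n/(1 + V_n)$ \\
Brier, any $n$ & $1$ & $2 - 2/n$ & $\le 1/2$ \\
Exponential, $n = 2$ & $\infty$ & $2/(3\sqrt{3})$ & $\le 2/(3\sqrt{3})$ \\
\bottomrule
\end{tabular}
\caption{The coefficient of $\ln m$ in the minimax regret. The first column is classical.}
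\label{tab:constants}
\end{table}

\section{Related work}
\subsection{Aggregating calibrated forecasts}
The identity between a calibrated forecaster's expected loss and expected entropy goes back to \citet{df83}. Weighting classifiers by their entropies is an established heuristic \citep{mbt03}. \citet{nr21} associate a pooling method with a proper loss, and show that the pool beats the experts' average loss by an amount that does not depend on the outcome. This is the gain used in Example~\ref{ex:intro}. For log loss, the inequality that compares this gain with differences of entropy is due to \citet[Theorems 1 and 2]{rw15}, who also computed $V_n$.

Apart from \citet{nr22}, the closest work is that of \citet{glm26}. They study decision problems with finitely many actions and reports, and observe that the value of the best calibrated expert is determined by its reports. For i.i.d.\ reports they obtain sublinear regret without outcomes, against a stronger max-min benchmark. They dualize the calibration constraints, as we do. Our concern is regret that does not grow with $T$, against adaptive adversaries. \citet{lh20} learn without outcomes under a different assumption, based on peer prediction. \citet{abs18} prove lower bounds for one-shot aggregation by hiding which of two experts is better informed. The ladders in Appendix~\ref{appx:blind} are a many-step version of that device.

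\subsection{Mixability and restricted adversaries}
See \citet{cl06} for background on mixability. It amounts to an upper bound on the curvature of the entropy \citep{vrw12}, whereas concavity of $e^{\eta H}$ is a lower bound on that curvature. Our upper bound adapts Vovk's analysis. Without the surrogate and the bets, our defining inequality is the one used in defensive forecasting \citep{cv09}, and is a case of the central condition of \citet{vgmrw15}. Our lower bounds measure regret by information, as in the redundancy-capacity theorem \citep{mf95}.

Adversaries restricted to a set of distributions have been studied in general by \citet{rst11} and \citet{bnr23}. Calibeating \citep{fh23, chjl26} addresses a complementary question, namely how to improve on experts who are miscalibrated. To our knowledge, the optimal constant regret against calibrated experts was not known for any of the standard losses.

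\section{Preliminaries}
\subsection{Proper losses and calibration}
Let $\Delta$ be the simplex of distributions on $[n]$, let $\Delta_+$ be its relative interior, and let $u$ be the uniform distribution. Throughout, $m, n \ge 2$, and $\ell: \Delta \to [0, \infty]^n$ is continuous and is finite on $\Delta_+$. The loss of forecast $p$ on outcome $j$ is $\ell_j(p)$. We assume that $\ell$ is \emph{proper}:
\[H(q) := \ip{q}{\ell(q)} \le \ip{q}{\ell(p)} \qquad \text{for all } q \in \Delta_+, \ p \in \Delta.\]
The \emph{entropy} $H$ is concave. On $\Delta_+$, properness gives $\ip{p - q}{\ell(p)} \le H(p) - H(q) \le \ip{p - q}{\ell(q)}$. Hence $H$ is continuously differentiable there, with derivative $\ip{z}{\ell(q)}$ at $q$ in any direction $z \perp \mathbf{1}$.

\begin{definition}
Consider a finitely supported distribution of reports $p^1, \dots, p^m \in \Delta_+$ and an outcome $J$. Report $i$ is \emph{calibrated} if, for every $x \in \Delta_+$, the vector $(\Pr[p^i = x, J = j])_{j \in [n]}$ is a multiple of $x$. The distribution is calibrated if every report is.
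\end{definition}

This says that the law of $J$ given $p^i$ is $p^i$. We apply the same definition to signed measures, for which it is a linear condition.

\subsection{Our online learning setting}
At each time step $t \in [T]$:
\begin{enumerate}[label=(\arabic*)]
\item The adversary chooses a calibrated distribution. The choice may depend on the past and on private random variables with finitely many values.
\item Reports $p^{t,1}, \dots, p^{t,m}$ and an outcome $J_t$ are drawn from this distribution.
\item The algorithm sees the reports and outputs a forecast $\hat{p}^t \in \Delta$.
\item The algorithm sees $J_t$. In the \emph{blind} game, this step is omitted.
\end{enumerate}
We define
\[\text{Regret} = \max_{k \in [m]} \ \EE \sum_{t = 1}^T \left( \ell_{J_t}(\hat{p}^t) - \ell_{J_t}(p^{t,k}) \right), \qquad R_m = \sup_T \ \inf_{\text{algorithm}} \ \sup_{\text{adversary}} \text{Regret}.\]
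Let $\Rb_m$ be the same quantity in the blind game. Our algorithms are deterministic and do not need to know $T$. Our lower bounds also hold for randomized algorithms.

\subsection{Calibrated mixability}
Recall that $\ell$ is \emph{$\eta$-mixable} if for all forecasts $p^i$ and weights $w_i \ge 0$ summing to $1$, some $\hat{p}$ satisfies $\ell_j(\hat{p}) \le -\frac{1}{\eta} \ln \sum_i w_i e^{-\eta \ell_j(p^i)}$ for every $j$.

\begin{definition} \label{def:cm}
A \emph{surrogate} is a map $s: \Delta_+ \to \RR^n$ with $\ip{p}{s(p)} = H(p)$ for all $p$. A \emph{fair bet} is a map $\phi: \Delta_+ \to \RR^n$ with $\ip{p}{\phi(p)} = 0$ for all $p$. For $\eta > 0$, the loss is \emph{$\eta$-mixable under calibration} if there are a surrogate and a fair bet such that
\begin{equation} \label{eq:cm}
\sum_{j = 1}^n q_j \, e^{\eta (s_j(q) - s_j(p))} \le 1 + \ip{q}{\phi(p)} \qquad \text{for all } p, q \in \Delta_+.
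\end{equation}
\end{definition}

Write $H_c(p) := H(p) - \ip{c}{p}$. We use three constants, with the conventions $\sup \emptyset = 0$ and $1/0 = \infty$:
\begin{align*}
\emix &:= \sup\{\eta > 0: \ell \text{ is $\eta$-mixable}\},\\
\ecal &:= \sup\{\eta > 0: \ell \text{ is $\eta$-mixable under calibration}\},\\
\eent &:= \sup\{\eta > 0: e^{\eta H_c} \text{ is concave on $\Delta_+$ for some } c \in \RR^n\}.
\end{align*}
The obstruction to calibrated mixability will turn out to involve only two reports.

\begin{definition}
A \emph{test pair} consists of two calibrated distributions $P$ and $Q$ of a triple $(p, q, J) \in \Delta_+^2 \times [n]$, with the same finite support, such that under $Q$ the law of $J$ given $(p, q)$ is $q$. Its \emph{advantage} is $\alpha(P) := \EE_P[H(q) - H(p)]$.
\end{definition}

Under $Q$, the learner cannot improve on the report $q$. Under $P$, the report $p$ is better than $q$ by $\alpha(P)$.

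\subsection{Our algorithm}
Algorithm~\ref{alg:main} runs exponential weights on the surrogate. It chooses its forecast as though it also held a fair bet against each expert, in proportion to that expert's weight.

\begin{algorithm}[ht]
\caption{Aggregating algorithm for calibrated experts} \label{alg:main}
\KwIn{$\eta$, $s$ and $\phi$ satisfying \eqref{eq:cm}}
$w^1 \gets (1/m, \dots, 1/m)$\;
\For{$t = 1$ to $T$}{
Observe $p^{t,1}, \dots, p^{t,m}$\;
$v_j \gets -\frac{1}{\eta} \ln \sum_i w_i^t e^{-\eta s_j(p^{t,i})} + \frac{1}{\eta} \sum_i w_i^t \phi_j(p^{t,i})$ for each $j \in [n]$\;
Output any $\hat{p}^t$ with $\ell_j(\hat{p}^t) \le v_j$ for all $j$\;
Set $w_i^{t+1} \propto w_i^t \, e^{-\eta s_{J_t}(p^{t,i})}$\;}
\end{algorithm}

\begin{theorem} \label{thm:main}
For every continuous proper loss, $R_m \le (\ln m)/\ecal$ for all $m$, and
\[\lim_{m \to \infty} \frac{R_m}{\ln m} = \frac{1}{\ecal}.\]
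The lower bound holds even for adversaries whose time steps are i.i.d. Moreover, $\ecal$ is the infimum of $\KL(P \| Q)/\alpha(P)$ over test pairs with positive advantage.
\end{theorem}

\begin{theorem} \label{thm:blind}
For every continuous proper loss and every $m$, we have $\Rb_m = (\ln m)/\eent$. For log loss this value is attained by the logarithmic pool $\hat{p}^t_j \propto \prod_i (p^{t,i}_j)^{w_i^t}$ with weights $w_i^t \propto \exp(-\sum_{\tau < t} H(p^{\tau,i})/V_n)$.
\end{theorem}

\begin{theorem} \label{thm:add}
For every continuous proper loss, $\ecal \ge \emix + \eent$.
\end{theorem}

The next corollary, proved in Appendix~\ref{appx:omitted}, gives the entries of Table~\ref{tab:constants}.

\begin{corollary} \label{cor:examples}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For log loss, $\ell_j(p) = -\ln p_j$, we have $\eent = 1/V_n$ and $1 + 1/V_n \le \ecal \le 1 + O(1/\ln n)$.
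\item For Brier loss, $\ell_j(p) = \|p - e_j\|_2^2$, we have $\eent = \frac{n}{2(n - 1)}$ and $\ecal \ge 2$.
\item For exponential loss, $\ell_j(p) = \sqrt{(1 - p_j)/p_j}$ with $n = 2$, we have $\ecal \ge \eent = 3\sqrt{3}/2$. An unrestricted adversary with two experts can force any deterministic algorithm to have regret at least $\sqrt{T}/3 - 1$.
\end{enumerate}
\end{corollary}

\section{Proof of the characterization}
In this section we prove Theorems~\ref{thm:main} and~\ref{thm:add}, and the upper bound of Theorem~\ref{thm:blind}. The lower bound of Theorem~\ref{thm:blind} needs a separate construction, which is in Appendix~\ref{appx:blind}.

\subsection{Outline of proof}
Section~\ref{sec:upper} analyzes Algorithm~\ref{alg:main}. Inequality \eqref{eq:cm} guarantees that its forecast exists, and calibration makes the surrogate and the bets free in expectation.

Most of the work is in the converse. In Section~\ref{sec:dual} we treat \eqref{eq:cm} as an infinite system of convex inequalities in $s$ and $\phi$. If the system is infeasible, then so is a finite part of it, and the Lagrange multipliers of that part define two measures. Stationarity in $\phi$ says that one of them is calibrated. Stationarity in $s$ says that under the other, the two reports have identical calibration errors. Both errors can then be cancelled at once on events where the reports agree, which yields a test pair.

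In Section~\ref{sec:code} we hide one good expert among $m$ by a random code built from the test pair. The learner pays regret at a fixed rate until it has gathered about $\ln m$ nats of information.

\subsection{Bounding regret under calibrated mixability} \label{sec:upper}
We need a standard fact about proper losses (cf.\ \citealp{predd09}). A proof is in Appendix~\ref{appx:omitted}.

\begin{lemma} \label{lem:subst}
If $v \in \RR^n$ satisfies $\ip{q}{v} \ge H(q)$ for all $q \in \Delta_+$, then some $\hat{p} \in \Delta$ has $\ell_j(\hat{p}) \le v_j$ for all $j$.
\end{lemma}

\begin{lemma} \label{lem:upper}
Algorithm~\ref{alg:main} is well defined and has regret at most $(\ln m)/\eta$.
\end{lemma}

\begin{proof}
Fix a time step and $q \in \Delta_+$. Using $H(q) = \ip{q}{s(q)}$, then $\ln x \le x - 1$, and then \eqref{eq:cm}, we get
\begin{align}
\eta \left( H(q) - \ip{q}{v} \right) &= \sum_j q_j \ln \sum_i w_i e^{\eta(s_j(q) - s_j(p^i))} - \sum_i w_i \ip{q}{\phi(p^i)} \nonumber\\
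&\le \sum_i w_i \Big( \sum_j q_j e^{\eta(s_j(q) - s_j(p^i))} - 1 - \ip{q}{\phi(p^i)} \Big) \le 0. \label{eq:v}
\end{align}
By Lemma~\ref{lem:subst}, the forecast exists. The logarithmic terms of $v_{J_t}$, summed over $t$, telescope to $-\frac{1}{\eta} \ln \frac{1}{m} \sum_i \exp(-\eta \sum_t s_{J_t}(p^{t,i}))$. Therefore, for every $k$,
\begin{equation} \label{eq:path}
\sum_t \ell_{J_t}(\hat{p}^t) \le \frac{\ln m}{\eta} + \sum_t s_{J_t}(p^{t,k}) + \frac{1}{\eta} \sum_t \sum_i w_i^t \phi_{J_t}(p^{t,i}).
\end{equation}
By calibration, $\EE s_{J_t}(p^{t,k}) = \EE H(p^{t,k}) = \EE \ell_{J_t}(p^{t,k})$. Since $w^t$ is determined by the past, calibration also gives $\EE[w_i^t \phi_{J_t}(p^{t,i})] = 0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:add}]
Let $\ell$ be $\eta_1$-mixable, or let $\eta_1 = 0$. We claim that for all $p, q \in \Delta_+$,
\begin{equation} \label{eq:central}
\sum_j q_j e^{\eta_1(\ell_j(q) - \ell_j(p))} \le 1.
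\end{equation}
For $\eta_1 > 0$, apply mixability to $q$ and $p$ with weights $1 - \theta$ and $\theta$. Since $H(q) \le \ip{q}{\ell(\hat{p})}$, we obtain $\sum_j q_j \ln(1 - \theta + \theta e^{\eta_1(\ell_j(q) - \ell_j(p))}) \le 0$. Differentiating at $\theta = 0$ gives \eqref{eq:central}.

Now let $F = e^{\eta_2 H_c}$ be concave, with $\eta_2 \ge 0$ and $\eta := \eta_1 + \eta_2 > 0$. Define
\begin{equation} \label{eq:choice}
s_j(p) = \frac{\eta_1 \ell_j(p) + \eta_2 (H_c(p) + c_j)}{\eta}, \qquad \phi_j(p) = \eta_2 \left( \ell_j(p) - H_c(p) - c_j \right).
\end{equation}
Then $s$ is a surrogate and $\phi$ is a fair bet. The left side of \eqref{eq:cm} equals $F(q)/F(p)$ times the left side of \eqref{eq:central}. Bounding $F$ by its tangent at $p$ gives
\[\frac{F(q)}{F(p)} \le 1 + \eta_2 \ip{q - p}{\ell(p) - c} = 1 + \ip{q}{\phi(p)}. \qedhere\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:blind}]
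Use \eqref{eq:choice} with $\eta_1 = 0$. The term $c_{J_t}$ is common to all experts and cancels from the weight update. Algorithm~\ref{alg:main} is therefore blind, and Lemma~\ref{lem:upper} gives $\Rb_m \le (\ln m)/\eent$.

For log loss we may take $c = 0$ and $\eta_2 = 1/V_n$, as computed in Appendix~\ref{appx:omitted}. Let $p^*$ be the logarithmic pool. Both $v$ and $\ell(p^*)$ differ from $\sum_i w_i \ell(p^i)$ by a multiple of $\mathbf{1}$. Thus $v - \ell(p^*)$ is a multiple of $\mathbf{1}$, and \eqref{eq:v} with $q = p^*$ shows that it is nonnegative. So $p^*$ is a valid output.
\end{proof}

This pool needs much less than full calibration. With $c = 0$, the passage from \eqref{eq:path} to the regret bound uses only that $\ell_{J_t}(p^{t,i}) - H(p^{t,i})$ has mean zero given the past. If these conditional means are at most $\epsilon$ in absolute value, the bound increases by at most $2 \epsilon T$.

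\subsection{The case where calibrated mixability fails} \label{sec:dual}
\begin{lemma} \label{lem:dual}
If $\ell$ is not $\eta$-mixable under calibration, then some test pair has $\KL(P \| Q) < \eta \, \alpha(P)$.
\end{lemma}

\begin{proof}
Call a pair of finite sets $A \subseteq B \subset \Delta_+$ a \emph{frame} if $A$ spans $\RR^n$ and lies in the relative interior of the convex hull of $B$. Every finite subset of $\Delta_+$ is contained in the set $A$ of some frame. The variables of a frame are $(s(q))_{q \in B}$ and $(\phi(p))_{p \in A}$. They range over the affine space given by $\ip{q}{s(q)} = H(q)$ and $\ip{p}{\phi(p)} = 0$. Define
\[\psi_{p,q} = \sum_j q_j e^{\eta(s_j(q) - s_j(p))} - 1 - \ip{q}{\phi(p)}, \qquad \Psi = \max_{p \in A, \, q \in B} \psi_{p,q}.\]
Each $\psi_{p,q}$ is a smooth convex function of the variables. Since $\psi_{p,p} = 0$, we have $\Psi \ge 0$.

\emph{Step 1: $\Psi$ has compact sublevel sets.} Suppose that $\Psi \le C$, and fix $p \in A$. The numbers $\ip{q}{\phi(p)}$ for $q \in B$ are at least $-1 - C$. A fixed combination of them with strictly positive coefficients equals $\ip{p}{\phi(p)} = 0$. They are therefore bounded, and so is $\phi(p)$, because $B$ spans $\RR^n$.

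It follows that $s_j(q) - s_j(p)$ is bounded above for $p \in A$ and $q \in B$. For $p, q \in A$ it is thus bounded on both sides. Hence $\ip{q}{s(p)} = H(q) + \ip{q}{s(p) - s(q)}$ is bounded for $p, q \in A$, which bounds $s(p)$ for $p \in A$. Finally, for $q \in B$ the coordinates of $s(q)$ are now bounded above, and the constraint $\ip{q}{s(q)} = H(q)$ bounds them below.

\emph{Step 2: some frame has $\min \Psi > 0$.} Suppose instead that $\Psi$ has a zero in every frame. For each $p \in \Delta_+$, fix a frame $(A_p, B_p)$ with $p \in A_p$. Let $C_p$ be the nonempty compact set of values that $(s(p), \phi(p))$ takes at the zeros for that frame. Given a finite set $X \subset \Delta_+$, take a zero for a frame with $A \supseteq \bigcup_{p \in X} B_p$. It satisfies \eqref{eq:cm} for all $p, q \in X$, and it has $(s(p), \phi(p)) \in C_p$ for all $p \in X$. So the closed subsets of $\prod_p C_p$ defined by the inequalities \eqref{eq:cm} have the finite intersection property. By Tychonoff's theorem they have a common point, contrary to the hypothesis.

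\emph{Step 3: the multipliers.} Fix a frame with $\epsilon := \min \Psi > 0$ and a minimizer $(s, \phi)$. By the optimality condition for a maximum of smooth convex functions, there is a probability vector $(\lambda_{p,q})$, supported on pairs with $\psi_{p,q} = \epsilon$, such that $\sum \lambda_{p,q} \psi_{p,q}$ is stationary at $(s, \phi)$ within the affine space. In particular $\lambda_{p,p} = 0$. Define measures
\[Q_0(p, q, j) = \lambda_{p,q} \, q_j, \qquad P_0(p, q, j) = \lambda_{p,q} \, q_j \, e^{\eta(s_j(q) - s_j(p))}.\]
Stationarity in $\phi(p)$ says that $\sum_q \lambda_{p,q} \, q$ is a multiple of $p$. Hence $Q_0$ is calibrated. It also follows that $\sum \lambda_{p,q} \ip{q}{\phi(p)} = 0$, so $P_0$ has total mass $1 + \epsilon$, while $Q_0$ has total mass $1$.

For $x \in B$, let $a_j(x) = P_0(p = x, J = j)$ and $b_j(x) = P_0(q = x, J = j)$. Stationarity in $s(x)$ says that $b(x) - a(x)$ is a multiple of $x$.

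\emph{Step 4: repairing calibration.} For large $N$, extend $P_0$ and $Q_0$ to positive measures $P_1$ and $Q_1$ by adding the diagonal atoms
\[P_1(x, x, j) = N x_j - a_j(x), \qquad Q_1(x, x, j) = \left( N - \tfrac{1}{|B|} \right) x_j \qquad (x \in B).\]
The two measures have the same support, and each has total mass $N|B|$. Under $P_1$, the vector of outcome masses is $Nx$ on the event $p = x$ and is $Nx + b(x) - a(x)$ on the event $q = x$. So $P_1$ is calibrated. Dividing by $N|B|$ gives a test pair $(P, Q)$.

It remains to compute $\sum P_1 \ln(P_1/Q_1)$. The atoms off the diagonal contribute
\[\eta \sum_{p,q,j} P_1(p, q, j) \left( s_j(q) - s_j(p) \right) = \eta \, N |B| \, \alpha(P),\]
by calibration of $P_1$. On each diagonal atom, $P_1$ and $Q_1$ are of order $N$ and differ by $O(1)$, so $P_1 \ln(P_1/Q_1) = P_1 - Q_1 + O(1/N)$. Because the total masses agree, these terms sum to $-\epsilon + O(1/N)$. This is negative for large $N$.
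\end{proof}

\subsection{From a test pair to $m$ experts} \label{sec:code}
\begin{lemma} \label{lem:code}
Let $\eta > 0$. If a test pair has $\KL(P \| Q) < \eta \, \alpha(P)$, then $R_m \ge (\ln m)/\eta$ for all large $m$.
\end{lemma}

\begin{proof}
Write $\alpha = \alpha(P)$ and $D = \KL(P \| Q)$, and choose $D'$ with $D < D' < \eta \alpha$. For $\theta \in [0, 1]$, let $M_\theta = \theta P + (1 - \theta) Q$, and let $\bar{q}_\theta \in \Delta_+$ be the law of $J$ given $(p, q)$ under $M_\theta$. Define the continuous function
\begin{align*}
\rho(\theta) &= \EE_{M_\theta} H(\bar{q}_\theta) - \theta \, \EE_P H(p) - (1 - \theta) \, \EE_Q H(q)\\
&= \theta \alpha + \EE_{M_\theta}[H(\bar{q}_\theta) - H(q)].
\end{align*}
We have $\bar{q}_\theta = q + O(\theta)$. Also $\EE_{M_\theta} \ip{\bar{q}_\theta - q}{\ell(q)} = 0$, since $q$ is calibrated under $M_\theta$. Differentiability of $H$ now gives $\rho(\theta) = \theta \alpha + o(\theta)$ as $\theta \to 0$. Fix $w \in (0, 1)$ with $\rho(w) > w D'/\eta$, and let $T = \lfloor (\ln m)/(w D') \rfloor$.

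The adversary draws $K$ uniformly from $[m]$. At step $t$ it draws independent bits $X_{t,1}, \dots, X_{t,m}$, each with mean $w$. It then draws $Z_t = (p, q, J)$ from $P$ if $X_{t,K} = 1$, and from $Q$ otherwise. Expert $i$ reports $p$ if $X_{t,i} = 1$, and $q$ otherwise. Given $K$, the steps are i.i.d.\ and calibrated.

We may show the algorithm all past bits and triples, together with the current bits and the current $(p, q)$. Let $\pi$ be the posterior of $K$ before step $t$, and put $\hat{w}_t = \sum_k \pi_k X_{t,k}$. Given the past and the current bits, $Z_t$ has law $M_{\hat{w}_t}$. By properness, the algorithm's conditional expected loss exceeds that of expert $K$ by at least $\rho(\hat{w}_t)$.

We claim that $\hat{w}_t \to w$ in probability as $m \to \infty$, uniformly over $t \le T$. The current bits are independent of $\pi$, so
\[\EE(\hat{w}_t - w)^2 \le \EE \sum_k \pi_k^2 = \EE \pi_K.\]
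Let $L_k = \prod_{\tau < t} M_{X_{\tau,k}}(Z_\tau)/M_w(Z_\tau)$ and $\bar{L} = \frac{1}{m} \sum_k L_k$, so that $\pi_K = L_K/(m \bar{L})$. The variable $\bar{L}$ is the likelihood ratio of the history against the law in which the triples are i.i.d.\ from $M_w$ and independent of the bits. Hence $\EE[1/\bar{L}] = 1$. Next, $\ln L_K$ is a sum of $t - 1$ bounded i.i.d.\ terms with mean
\[w \, \KL(P \| M_w) + (1 - w) \, \KL(Q \| M_w) = wD - \KL(M_w \| Q) \le wD.\]
It therefore has mean at most $(D/D') \ln m$ and variance $O(\ln m)$. For fixed $\gamma \in (D/D', 1)$, Chebyshev's inequality gives
\[\EE \pi_K \le \Pr[L_K > m^\gamma] + m^{\gamma - 1} \EE[1/\bar{L}] = O(1/\ln m),\]
which proves the claim.

The expected regret to expert $K$ is thus at least $T(\rho(w) - o(1))$, which exceeds $(\ln m)/\eta$ for large $m$. For each algorithm, some fixed value of $K$ gives at least this average.
\end{proof}

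\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:upper} gives $R_m \le (\ln m)/\ecal$, and $R_m \ge 0$ because all experts may report $u$. For every $\eta > \ecal$, Lemmas~\ref{lem:dual} and~\ref{lem:code} give $\liminf R_m/\ln m \ge 1/\eta$. This proves the limit. Lemma~\ref{lem:dual} shows that the infimum over test pairs is at most $\ecal$. If it were smaller, Lemma~\ref{lem:code} would contradict the upper bound.
\end{proof}

\section{Conclusion}
Calibration improves prediction with expert advice, as Neyman and Roughgarden suggested it might, once experts are compared by expected loss. Calibrated mixability measures the improvement. For log loss with two or three outcomes, calibration with no feedback permits less regret than full feedback permits against an unrestricted adversary.

Several questions remain. We have primal and dual formulas for $\ecal$, but no closed form for it, even for log loss on two outcomes. Theorem~\ref{thm:main} is sharp only as $m \to \infty$, and we do not know $R_m$ for a fixed $m$. Our proofs also use continuity of the loss, so they do not cover losses such as zero-one loss.

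\appendix
\section{Omitted proofs} \label{appx:omitted}
\begin{proof}[Proof of Lemma~\ref{lem:subst}]
For $\epsilon > 0$, the function $H(q) - \ip{q}{v} + \epsilon \sum_j \ln q_j$ tends to $-\infty$ at the boundary, so it has a maximizer $q \in \Delta_+$. At this point $\ell_j(q) - v_j + \epsilon/q_j$ takes the same value $\mu$ for all $j$. Averaging under $q$ gives $\mu = H(q) - \ip{q}{v} + n\epsilon \le n\epsilon$. Thus $\ell_j(q) \le v_j + n\epsilon$ for all $j$. Let $\hat{p}$ be a limit point of these maximizers as $\epsilon \to 0$, and use the continuity of $\ell$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
For twice differentiable $H$, the function $e^{\eta H_c}$ is concave if and only if
\[\eta \, \ip{z}{\ell(p) - c}^2 \le -z^\top \nabla^2 H(p) \, z \qquad \text{for all } p \in \Delta_+ \text{ and } z \perp \mathbf{1}.\]
The set of $c$ that satisfy this condition is convex. For our three losses it is also invariant under permutations of the outcomes. If it is nonempty, it therefore contains a multiple of $\mathbf{1}$, and so we may take $c = 0$.

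(a) The condition reads $\eta (\sum_j z_j \ln p_j)^2 \le \sum_j z_j^2/p_j$. By Cauchy--Schwarz, with equality at $z_j = p_j(\ln p_j + H(p))$, this is equivalent to $\eta \, \mathrm{Var}_{J \sim p}(\ln p_J) \le 1$. So $\eent = 1/V_n$, and the supremum is attained. The numerical values in Table~\ref{tab:constants} come from \citet[Theorem 8]{rw15}, which states that
\[V_n = \max_{0 < r < 1/2} r(1 - r) \ln^2 \frac{(n - 1)(1 - r)}{r}.\]
Since log loss is $1$-mixable, Theorem~\ref{thm:add} gives the lower bound on $\ecal$.

For the upper bound, suppose that \eqref{eq:cm} holds. Its right side is positive for all $q$, so $\phi_j(p) \ge -1$ for all $j$ and $p$. Let $p^k = (u + e_k)/2$. Then $\ip{u}{\phi(p^k)} = -\phi_k(p^k) \le 1$. Applying \eqref{eq:cm} with $q = u$ and $p = p^k$, followed by Jensen's inequality, gives
\[\eta \ip{p^k}{s(u) - s(p^k)} - d \le \ln 2, \qquad \text{where } d := \KL(p^k \| u) = H(u) - H(p^k) > 0.\]
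The $p^k$ average to $u$, so averaging over $k$ gives $(\eta - 1) d \le \ln 2$. Finally, $H(p^k) \le \ln 2 + \frac{1}{2} \ln n$, so $d \ge \frac{1}{2} \ln(n/4)$.

(b) Here $H(p) = 1 - \|p\|_2^2$, and the condition reads $4 \eta \ip{z}{p - u}^2 \le 2 \|z\|_2^2$. Since $\sup_p \|p - u\|_2^2 = 1 - 1/n$, we get the value of $\eent$.

Now take $\eta = 2$ and the improper surrogate $s_j(p) = 1 - p_j$. The left side of \eqref{eq:cm} is $\sum_j e^{2p_j} q_j e^{-2q_j}$. This is concave in $q$, because $x e^{-2x}$ is concave on $[0, 1]$, and it equals $1$ at $q = p$. Its tangent at $p$ therefore supplies the fair bet. Since $\emix = 1$ \citep{vz09}, this also shows that the inequality in Theorem~\ref{thm:add} is strict for Brier loss when $n \ge 3$.

(c) With $y = p_1 - p_2$ we have $H = \sqrt{1 - y^2}$. The condition reads $\eta \, y^2 \sqrt{1 - y^2} \le 1$, and the maximum of $y^2 \sqrt{1 - y^2}$ is $2/(3\sqrt{3})$.

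For the last claim, note that $\ell_2 = 1/\ell_1$. Let the two experts have loss vectors $(T^{-1/2}, T^{1/2})$ and $(T^{-1}, T)$. The adversary plays outcome $1$ as long as $\ell_1(\hat{p}^t) \ge 1/(3\sqrt{T})$. If this always holds, the regret to the second expert is at least $\sqrt{T}/3 - 1$. Otherwise the adversary plays outcome $2$ at the first failure. The algorithm then loses more than $3\sqrt{T}$, while the first expert has lost at most $2\sqrt{T}$ in total. Afterwards both experts report $u$, and the adversary picks an outcome on which the algorithm loses at least $1$.
\end{proof}

\section{Exact lower bound without outcomes} \label{appx:blind}
Fix $\eta > \eent$. We prove that $\Rb_m \ge (\ln m)/\eta$ for every $m$, which completes the proof of Theorem~\ref{thm:blind}. The plan is to build a single time step in which the learner pays at least $1/\eta$ in regret per nat of information, for any prior that is not too close to certainty.

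\subsection{A finite witness}
Let $S(a, b) = \ip{b - a}{\ell(a) - \ell(b)}$, which is nonnegative by properness.

\begin{lemma} \label{lem:witness}
There are finitely many pairs $a_r, b_r \in \Delta_+$ and numbers $\lambda_r > 0$ and $\beta_r \in \RR$ such that
\begin{gather}
\sum_r \beta_r (b_r - a_r) = 0, \label{eq:balance}\\
2 \sum_r \beta_r \left( H(b_r) - H(a_r) \right) - \sum_r \lambda_r S(a_r, b_r) > \frac{1}{\eta} \sum_r \frac{\beta_r^2}{\lambda_r} > 0. \label{eq:surplus}
\end{gather}
\end{lemma}

\begin{proof}
For $c \perp \mathbf{1}$, let $\chi_{a,b}(c) = \eta (H_c(b) - H_c(a))^2 - S(a, b)$. Suppose that some $c$ has $\chi_{a,b}(c) \le 0$ for all $a$ and $b$. The restriction $f$ of $H_c$ to any segment then satisfies
\[\eta (f(y) - f(x))^2 \le (y - x)(f'(x) - f'(y)).\]
So the upper right Dini derivative of $f'$ is at most $-\eta (f')^2$, and that of the continuous function $f' e^{\eta f}$ is at most $0$. Hence $f' e^{\eta f}$ is nonincreasing and $e^{\eta f}$ is concave. This contradicts $\eta > \eent$.

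The closed sets $\{c: \chi_{a,b}(c) \le 0\}$ therefore have empty intersection. Any finite family of pairs whose differences span $\mathbf{1}^\perp$ has compact intersection. By compactness, some finite spanning family has empty intersection. The maximum of $\chi_{a,b}$ over this family is convex, coercive and positive. Let $c$ minimize it, and write $g_r = H_c(b_r) - H_c(a_r)$ for the pairs that attain the maximum at $c$. These pairs have $\eta g_r^2 > S(a_r, b_r)$. The optimality condition gives weights $\lambda_r > 0$ on some of them with $\sum_r \lambda_r g_r (b_r - a_r) = 0$.

Put $\beta_r = \eta \lambda_r g_r$, which gives \eqref{eq:balance}. By \eqref{eq:balance}, we may replace $H$ with $H_c$ in \eqref{eq:surplus}. Its left side becomes $\sum_r \lambda_r (2 \eta g_r^2 - S(a_r, b_r))$, and its middle term is $\eta \sum_r \lambda_r g_r^2$. Both inequalities follow.
\end{proof}

\subsection{Ladders} \label{appx:ladders}
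Fix $w \in (0, 1)$, let $\bar{w} = 1 - w$, and let $N$ be large. For $a, b \in \Delta_+$, put $x^k = a + \frac{k}{N}(b - a)$ for $-1 \le k \le N + 1$. The \emph{ladder} $\Lambda[a, b]$ is the following measure on triples $(p^1, p^2, J)$. For each $k \in \{0, \dots, N\}$ and each $k' \in \{k - 1, k + 1\}$, it puts
\[\text{mass } w \, x^{k'}_j \text{ on } (x^{k'}, x^k, j) \qquad \text{and} \qquad \text{mass } \bar{w} \, x^{k'}_j \text{ on } (x^k, x^{k'}, j).\]
One expert reports $x^k$, and the other reports the true law of the outcome, which is equally likely to be either neighbor of $x^k$. The ladder is therefore calibrated. Its total mass is $2(N + 1)$.

We label each pair of reports by its ladder and its two indices, and we show the label to the algorithm. A pair is \emph{inner} if both indices lie in $\{0, \dots, N\}$. Each of the $2N$ inner pairs has mass $1$, and the law of the outcome given such a pair is $w p^1 + \bar{w} p^2$. The four \emph{end} pairs have total mass $2$, and there the law of the outcome is $x^{-1}$ or $x^{N+1}$.

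Let $\bar{q}$ be the law of the outcome given the label. Define the \emph{excess} of a measure $\Lambda$ by
\[\mathcal{E}(\Lambda) = \int \left( H(\bar{q}) - w H(p^1) - \bar{w} H(p^2) \right) d\Lambda.\]
It is linear over positive combinations of separately labeled ladders. In the rest of this appendix, asymptotics are as $N \to \infty$, uniformly in $w$ and in endpoints from a compact subset of $\Delta_+$.

\begin{lemma} \label{lem:ladder}
We have $\mathcal{E}(\Lambda[a, b]) \ge -O(1/N)$. Moreover, for some $\theta \in [0, 1]$, translating both endpoints by $\frac{\theta}{N}(b - a)$ gives a ladder with excess at least $-w \bar{w} \, S(a, b)/N - o(1/N)$.
\end{lemma}

\begin{proof}
Let $h = 1/N$ and $f(y) = H(a + y(b - a))$, so that $S := S(a, b) = f'(0) - f'(1)$. The end pairs contribute
\[2 w \bar{w} \left( f(-h) - f(0) + f(1 + h) - f(1) \right) = -2 w \bar{w} S h + o(h).\]
The same estimate holds after any of the translations, since $f'$ is continuous. The inner pairs contribute
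\[\sum_{k = 0}^{N - 1} \left( f((k + w)h) + f((k + \bar{w})h) - f(kh) - f((k + 1)h) \right),\]
which is nonnegative by concavity. This proves the first claim.

For the second, let $\Phi(y) = \int_y^{1 + y} f$. This function is twice continuously differentiable near $0$, with $\Phi''(0) = -S$. Averaged over a uniform $\theta$, the inner contribution is
\[\frac{\Phi(wh) + \Phi(\bar{w}h) - \Phi(0) - \Phi(h)}{h} = w \bar{w} S h + o(h).\]
Choose a $\theta$ for which the inner contribution is at least its average.
\end{proof}

\subsection{One time step}
\begin{lemma} \label{lem:step}
For every $\delta \in (0, 1/2]$ there is $\iota > 0$ with the following property. For each $w \in [\delta, 1 - \delta]$ there are calibrated labeled distributions $P_1$ and $P_2$ of $(p^1, p^2, J)$ such that, if $G = 1$ with probability $w$, $G = 2$ otherwise, and the triple is drawn from $P_G$, then every forecast $\hat{p}$ based on the label satisfies
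\[\EE\left[ \ell_J(\hat{p}) - \ell_J(p^G) \right] \ge \frac{I}{\eta}, \qquad \text{where } I := I(G; \mathrm{label}) \ge \iota.\]
\end{lemma}

\begin{proof}
Take the pairs of Lemma~\ref{lem:witness} and translate each of them as in Lemma~\ref{lem:ladder}. This preserves \eqref{eq:balance} and changes the left side of \eqref{eq:surplus} by $o(1)$.

For $z \in \RR^n$, let $\Gamma[a, b; z]$ be the signed measure on the inner pairs of $\Lambda[a, b]$ with mass $z_j$ on $(x^k, x^{k+1}, j)$ and mass $-z_j$ on $(x^{k+1}, x^k, j)$, for $0 \le k < N$. Its total mass is zero. Its marginal on $(p^1, J)$ telescopes to the vector $z$ at $a$ and the vector $-z$ at $b$. Its marginal on $(p^2, J)$ is the negative of this. Define
\begin{align*}
\Lambda &= \sum_r \big( N \lambda_r \, \Lambda[a_r, b_r] + C \, \Lambda[a_r, u] + C \, \Lambda[b_r, u] \big),\\
\Gamma &= \sum_r \beta_r \big( \Gamma[a_r, b_r; u] + \Gamma[a_r, u; a_r - u] - \Gamma[b_r, u; b_r - u] \big).
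\end{align*}
We call the first ladder in each summand a \emph{main} ladder and the other two \emph{connectors}. On the main ladders, $\Gamma$ makes one expert better than the other. On the connectors it restores calibration. The vectors $a_r - u$ and $b_r - u$ sum to zero, so on the connectors $\Gamma$ changes only the law of the outcome, which the algorithm does not see.

To check calibration, add up the marginals on $(p^1, J)$. The $r$-th summand of $\Gamma$ contributes $\beta_r a_r$ at $a_r$, $-\beta_r b_r$ at $b_r$, and $\beta_r(b_r - a_r)$ at $u$. The last contributions cancel by \eqref{eq:balance}, so $\Gamma$ is calibrated. All reports lie in a fixed compact subset of $\Delta_+$. Hence $|\Gamma| \le \Lambda$ atom by atom, for a large enough constant $C$ and all large $N$. Let $Z$ be the total mass of $\Lambda$, which does not depend on $w$. Then
\[P_1 = \frac{\Lambda + \bar{w} \Gamma}{Z} \qquad \text{and} \qquad P_2 = \frac{\Lambda - w \Gamma}{Z}\]
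are calibrated probability distributions, and $w P_1 + \bar{w} P_2 = \Lambda/Z$.

By properness, $Z \, \EE \ell_J(\hat{p}) \ge \int H(\bar{q}) \, d\Lambda$. By calibration,
\[Z \, \EE \ell_J(p^G) = \int \left( w H(p^1) + \bar{w} H(p^2) \right) d\Lambda - w \bar{w} \int \left( H(p^2) - H(p^1) \right) d\Gamma.\]
The last integral vanishes on the connectors. On the main ladders it telescopes to $2 \sum_r \beta_r (H(b_r) - H(a_r))$. Applying Lemma~\ref{lem:ladder} to each ladder gives
\begin{equation} \label{eq:stepregret}
Z \, \EE\left[ \ell_J(\hat{p}) - \ell_J(p^G) \right] \ge w \bar{w} \Big( 2 \sum_r \beta_r (H(b_r) - H(a_r)) - \sum_r \lambda_r S(a_r, b_r) \Big) - o(1).
\end{equation}

Only the inner pairs of main ladders carry information about $G$. Such a pair has $\Lambda$-mass $\kappa = N \lambda_r$ and $\Gamma$-mass $\gamma = \pm \beta_r$. Its contribution to $ZI$ is
\[w(\kappa + \bar{w} \gamma) \ln\Big(1 + \frac{\bar{w} \gamma}{\kappa}\Big) + \bar{w}(\kappa - w \gamma) \ln\Big(1 - \frac{w \gamma}{\kappa}\Big) = \frac{w \bar{w} \gamma^2}{2\kappa} + O(N^{-2}).\]
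Each main ladder has $2N$ inner pairs, so
\begin{equation} \label{eq:stepinfo}
ZI = w \bar{w} \sum_r \frac{\beta_r^2}{\lambda_r} + O(1/N).
\end{equation}
Since $w \bar{w} \ge \delta/2$, the lemma follows from \eqref{eq:surplus}, \eqref{eq:stepregret} and \eqref{eq:stepinfo} by fixing one large $N$ for all $w$.
\end{proof}

\subsection{Repeating the step}
\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:blind}]
Fix $\delta \in (0, 1/m]$, and draw $K$ uniformly from $[m]$. Before each step, let $\pi$ be the posterior of $K$ given the past labels. Let $i$ maximize $\pi_i$, and let $w = \pi_i$. Call the step \emph{active} if $w \le 1 - \delta$.

In an active step, the adversary draws from the distribution $P_1$ of Lemma~\ref{lem:step} if $K = i$, and from $P_2$ otherwise. Expert $i$ reports $p^1$ and all other experts report $p^2$. In an inactive step, all experts report $u$ and the outcome is uniform. For every value of $K$ this is a calibrated adversary, with the labels as its private randomness.

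In every step, the conditional expected regret to expert $K$ is at least $1/\eta$ times the information that the label gives about $K$. By the chain rule, the total expected regret to expert $K$ is at least $(\ln m - \EE \, \mathrm{Ent}(\pi^{T+1}))/\eta$, where $\mathrm{Ent}$ is Shannon entropy.

Each active step gives information at least $\iota$, the total information is at most $\ln m$, and an inactive step leaves $\pi$ unchanged. So the probability that step $T + 1$ would be active is at most $(\ln m)/(\iota T)$. When that step is inactive, $\max_i \pi_i^{T+1} > 1 - \delta$. Letting $T \to \infty$ and then $\delta \to 0$ makes $\EE \, \mathrm{Ent}(\pi^{T+1})$ arbitrarily small. For each algorithm, some fixed value of $K$ gives at least the average regret. Hence $\Rb_m \ge (\ln m)/\eta$.
\end{proof}

\section{Lower bound for realized losses}
\begin{proposition} \label{prop:hindsight}
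For log loss with observed outcomes, suppose that the maximum over experts in the definition of regret is moved inside the expectation. Then the minimax regret against calibrated experts, with the supremum taken over $T$, is exactly $\ln m$.
\end{proposition}

\begin{proof}
Let $\pi_i^t \propto \prod_{\tau < t} p^{\tau,i}_{J_\tau}$. The realized regret of the Bayes mixture $\sum_i \pi_i^t p^{t,i}$ is $\ln m + \ln \max_i \pi_i^{T+1}$. This lies in $[0, \ln m]$, which proves the upper bound.

For the lower bound, fix $\delta \in (0, 1/m]$ and distinct $a, b \in \Delta_+$. Implied constants may depend on these choices and on $m$. While $w := \max_i \pi_i^t \le 1 - \delta$, the adversary draws from the normalized ladder $\Lambda[a, b]$ of Appendix~\ref{appx:ladders} with parameter $w$. A maximizing expert reports $p^1$ and the others report $p^2$. Call these steps active. Afterwards, all experts report $u$ and the outcome is uniform.

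Given an inner pair, the Bayes mixture is the true law of the outcome. No algorithm beats it in expectation, the increment of $\pi$ has mean zero, and the second moment of that increment is $\Omega(N^{-2})$. An end pair occurs with probability $1/(N + 1)$. Given an end pair, the true law is within $O(1/N)$ of the mixture. An algorithm then gains at most $O(N^{-2})$ on the mixture in expectation. The increment of $\pi$ is always $O(1/N)$, so its mean given an end pair is $O(N^{-2})$.

For large $N$, each active step therefore raises $\|\pi\|_2^2$ by $\Omega(N^{-2})$ in expectation. It follows that the expected number of active steps is $O(N^2)$. An algorithm gains $O(N^{-3})$ on the mixture per active step, and so $O(1/N)$ in total. As $T \to \infty$, we have $\max_i \pi_i^{T+1} > 1 - \delta$ with probability tending to $1$. The minimax regret is thus at least $\ln m + \ln(1 - \delta) - O(1/N)$. Let $N \to \infty$ and then $\delta \to 0$.
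\end{proof}

\end{document}
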